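# Sharp Limits on the Acceleration of Block SSOR Methods for *M*-Matrices by Preconditioners Near the Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $M$-matrix of order $n$ with unit diagonal and block diagonal part $D$, and let $0<\omega\le1$. We determine how much block SSOR can be accelerated by a preconditioner $I+S$ satisfying the Pu–Wang condition $\|S\|_\infty<1/(2\|A^{-1}\|_\infty-1)$. If also $S\ge0$ and $SD\le D-A$, we find the exact infimum of the new spectral radius in terms of the old one. For $\omega=1$, such a preconditioner asymptotically saves at most one iteration per reduction of the error by a factor of 3, and this is best possible. Without the sign conditions, the largest factor by which the spectral gap can grow has exact order $\min\{\tau,1+n/\ln\tau\}$, where $n\ge3$ and $\tau\ge49$ is the normalized relaxation time. For $H$-matrices, the results apply to the comparison matrix.

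## 1. Introduction

Consider a system $Ax=f$ of order $n$, partitioned into $m\times m$ blocks $A_{ij}$. Write
$$A=D-L-U,\qquad B=L+U,\qquad \ell=D^{-1}L,\qquad u=D^{-1}U,$$
where $D$ is block diagonal and $L,U$ are strictly block lower and upper triangular. Throughout,
$$0<\omega\le1,\qquad q=1-\omega,\qquad \nu=\omega(2-\omega)=1-q^2 .$$
The block SSOR iteration matrix is
$$\mathscr L_\omega(A)=GF,\qquad F=(I-\omega\ell)^{-1}(qI+\omega u),\qquad G=(I-\omega u)^{-1}(qI+\omega\ell).\tag{1}$$
It equals $I-M^{-1}A$ with $M=\nu^{-1}(D-\omega L)D^{-1}(D-\omega U)$. Its determinant is $q^{2n}$, so its spectral radius is at least $q^2$.

For a preconditioner $P=I+S$, put
$$\mathscr L=\mathscr L_\omega(A),\quad \widetilde{\mathscr L}=\mathscr L_\omega(PA),\quad \rho=\rho(\mathscr L),\quad \tilde\rho=\rho(\widetilde{\mathscr L}).$$
The normalized relaxation times are $\tau=\nu/(1-\rho)$ and $\tilde\tau=\nu/(1-\tilde\rho)$.

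Comparison theorems for such preconditioners go back to Milaszewicz [2] and Gunawardena, Jain, and Snyder [3]. Alanelli and Hadjidimos [4] treated block methods, and Wang and Song [5] and Song [6] treated general nonnegative preconditioners for AOR. These theorems give conditions under which the spectral radius decreases. We know of no earlier sharp bound on the size of the decrease for SSOR.

Pu and Wang [1] studied $H$-matrices with unit diagonal. Their preconditioner is $P_1=I+S_1$, where block row $i$ of $S_1$ has the single block $-\alpha_iA_{ii}^{-1}A_{ik}$ in a column $k=k(i)\ne i$. Its counterpart for the comparison matrix $\langle A\rangle$ is $P_2=I+S_2$, with blocks $|\alpha_i|\langle A_{ii}\rangle^{-1}|A_{ik}|$. Their hypothesis $|\alpha_i|<h_i$ says exactly that
$$\|S_2\|_\infty<\frac1{2\kappa-1},\qquad \kappa=\|\langle A\rangle^{-1}\|_\infty .\tag{2}$$
Under it they state a chain of comparisons ending with $\rho(\mathscr L_\omega(P_2\langle A\rangle))\le\rho(\mathscr L_\omega(\langle A\rangle))$. We ask how large this improvement can be.

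Unless stated otherwise, **$A$ is a nonsingular $M$-matrix with unit diagonal**. For an $H$-matrix, read $\langle A\rangle$ in place of $A$. We use two terms.

* A complex matrix $S$, of any pattern, is *admissible* if $\|S\|_\infty<1/(2\kappa-1)$.
* A matrix $S$ is *sign preserving* if $S\ge0$ and $SD\le B$.

The matrix $S_2$ is sign preserving exactly when $P_2\langle A\rangle$ is a $Z$-matrix. For $1\times1$ blocks, sign preservation means $0\le S\le B$, which is the class of [5].

Our results are as follows.

1. If $S$ is admissible and sign preserving, then
$$\frac{\ln3}{|\ln\rho|}-\frac{\ln3}{|\ln\tilde\rho|}\le\frac{1+(1-\omega)^2}{\omega(2-\omega)}.\tag{3}$$
The left side is the asymptotic number of iterations saved per reduction of the error by a factor of 3. The constant is best possible for every $\omega$. More precisely, we find the exact infimum of $\tilde\rho$ for each $\omega$ and $\rho$ (Theorems 8 and 14).

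2. Over all admissible $S$ and all $A$ of order $n\ge3$ with relaxation time $\tau\ge49$, the largest speed-up $\tau/\tilde\tau$ has exact order $\min\{\tau,1+n/\ln\tau\}$, uniformly in $\omega$ (Theorems 11 and 14).

3. For every admissible $S$, the two iterations started at a Perron vector of $\mathscr L$ stay within $6/\tau$ of each other in a weighted maximum norm (Theorem 7). Thus even a large spectral gain does not show on this vector until the error has fallen to order $1/\tau$.

The extremal examples have three blocks and use the preconditioner $P_1$ itself. No theorem of [1] is used in the proofs.

## 2. Preliminaries

Inequalities and $|\cdot|$ are entrywise. The vector of ones is $e$, and $\langle X\rangle$ has diagonal entries $|x_{jj}|$ and off-diagonal entries $-|x_{jk}|$. A $Z$-matrix is a real matrix with nonpositive off-diagonal entries. All $M$-matrices are nonsingular. Put
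$$r=A^{-1}e,\qquad \|x\|_r=\max_j|x_j|/r_j .$$
Then $e\le r\le\kappa e$.

**Lemma 1** (see [7]). *A $Z$-matrix $X$ is an $M$-matrix, that is, $X^{-1}\ge0$, if and only if $Xx>0$ for some $x>0$. In that case its principal submatrices, and all $Z$-matrices $X'\ge X$, are $M$-matrices. If $X=M_1-N_1$ is a regular splitting ($M_1^{-1}\ge0$, $N_1\ge0$), then $X$ has a nonnegative inverse if and only if $\rho(M_1^{-1}N_1)<1$.*

For $q^2<\lambda<1$, define
$$a=a(\lambda)=\frac{\omega(\lambda+q)}{\lambda-q^2},\qquad b=b(\lambda)=\frac{\nu\sqrt\lambda}{\lambda-q^2},\qquad \mu(\lambda)=\frac1{b},\qquad \Lambda(\lambda)=\frac1{2\ln b}.\tag{4}$$
Set $\mu(q^2)=\Lambda(q^2)=0$. Then $\mu$ and $\Lambda$ are increasing bijections from $[q^2,1)$ onto $[0,1)$ and $[0,\infty)$, respectively. For $\omega=1$, we have $\Lambda(\lambda)=1/|\ln\lambda|$, with $1/|\ln0|=0$.

Direct calculation gives
$$a-1=\frac{q(1-\lambda)}{\lambda-q^2},\qquad b^2-a^2=\frac{\omega^2(1-\lambda)}{\lambda-q^2},\qquad 1-\mu(\lambda)^2=\frac{(1-\lambda)(1-q^4/\lambda)}{\nu^2}.\tag{5}$$
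Hence $1\le a\le b$. Also, for $q^2\le\lambda<1$,
$$\frac{1-\lambda}{\nu}\le1-\mu(\lambda)^2\le\frac{2(1-\lambda)}{\nu}.\tag{6}$$

For a matrix $X$ with block diagonal, strictly lower, and strictly upper parts $X_0,X_-,X_+$, define
$$\mathcal K_\lambda(X)=\begin{pmatrix}X_0+aX_-&bX_+\\ bX_-&X_0+aX_+\end{pmatrix}.$$
This map is linear and order preserving. It is multiplicative when one factor is block diagonal.

Write vectors of length $2n$ as $y=(y^-,y^+)$, and let $[ik]$ be the sign of $k-i$. Put $g(\varepsilon,\delta)=a$ for equal signs and $g(\varepsilon,\delta)=b$ for opposite signs. Then
$$(\mathcal K_\lambda(X)y)^\varepsilon_i=X_{ii}y_i^\varepsilon+\sum_{k\ne i}g(\varepsilon,[ik])X_{ik}y_k^{[ik]}.\tag{7}$$

The next lemma follows the regular splitting approach to SSOR of [8, 9].

**Lemma 2.** *Let $X$ be any $M$-matrix and $q^2<\lambda<1$. Then $\rho(\mathscr L_\omega(X))<\lambda$ if and only if $\mathcal K_\lambda(X)$ is an $M$-matrix. In particular, $\rho(\mathscr L_\omega(X))<1$.*

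*Proof.* Form $D,\ell,u,F,G$ from $X$. Put $t=\lambda^{-1/2}$ and $K=\mathcal K_\lambda(\ell+u)\ge0$. Since $a-tqb=\omega$ and $b-tqa=\omega t$,
$$\begin{pmatrix}I-\omega\ell&0\\0&I-\omega u\end{pmatrix}\begin{pmatrix}I&-tF\\-tG&I\end{pmatrix}=\begin{pmatrix}I&-tqI\\-tqI&I\end{pmatrix}(I-K).\tag{8}$$
As $tq<1$, both sides are regular splittings of the same matrix. Their iteration matrices have spectral radii $t\rho(GF)^{1/2}$ and $\rho(K)$. Thus $\rho(GF)<\lambda$ if and only if $\rho(K)<1$.

The identity $\mathcal K_\lambda(X)=\operatorname{diag}(D,D)(I-K)$ is also a regular splitting, which proves the equivalence. Finally, if $x>0$ and $Xx>0$, then $\mathcal K_\lambda(X)(x,x)>0$ for $\lambda$ near 1. □

The following is a form of the classical eigenvalue relation for 2-cyclic SSOR [10, 11].

**Lemma 3.** *Let $X$ have nonsingular diagonal blocks, and suppose that all its nonzero off-diagonal blocks lie in the first block row or column. Put*
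$$H(X)=X_{11}^{-1}\sum_{k\ge2}X_{1k}X_{kk}^{-1}X_{k1}.$$
*If $X$ is an $M$-matrix, or if all eigenvalues of $H(X)$ lie in $[0,1)$, then $\mu(\rho(\mathscr L_\omega(X)))^2=\rho(H(X))$.*

*Proof.* Deleting the structurally zero columns of $K$, and the corresponding rows, leaves $b(\ell+u)$. The nonzero eigenvalues of $\ell+u$ are the square roots of those of $H=H(X)$. For an $M$-matrix we therefore have $\rho(K)^2=b^2\rho(H)$, and the proof of Lemma 2 gives the claim.

In general, (8) is a rational identity in $t$. Taking determinants gives
$$\det(I-t^2\mathscr L_\omega(X))=(1-q^2t^2)^n\det(I-b^2H).$$
So the eigenvalues of $\mathscr L_\omega(X)$ outside $\{0,q^2\}$ are the roots outside this set of $(\lambda-q^2)^2=\nu^2\lambda\xi$, where $\xi$ runs over the eigenvalues of $H$. For $0\le\xi<1$, both roots are nonnegative and the larger is $\mu^{-1}(\sqrt\xi)$. □

**Lemma 4.** *Let $q^2<\lambda_0<\lambda<1$, and define $\gamma\in(0,1)$ by $b(\lambda)=b(\lambda_0)^\gamma$. Then $a(\lambda)\le a(\lambda_0)^\gamma$.*

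*Proof.* If $q=0$, then $a\equiv1$. Otherwise (5) gives $b^2=\phi(a)$, where $\phi(x)=x^2+c(x-1)$ is increasing on $[1,\infty)$ and $c=\omega^2/q$. Write $\phi(x)=x^2(1+\psi(\ln x))$, with
$$\psi(s)=cs\int_1^2\exp(-sz)\,dz .$$
For $s\ge0$,
$$1+\psi(\gamma s)\ge1+\gamma\psi(s)\ge(1+\psi(s))^\gamma .$$
Hence $\phi(a(\lambda_0)^\gamma)\ge\phi(a(\lambda_0))^\gamma=\phi(a(\lambda))$. □

**Lemma 5.** *Let $S,B\ge0$ have zero diagonal blocks. Let $y>0$ satisfy $ay^\varepsilon\le by^{-\varepsilon}$ for both signs $\varepsilon$. Then*
$$\mathcal K_\lambda(S)\mathcal K_\lambda(B)y\le b^2\mathcal K_\lambda(SB)y .$$

*Proof.* By (7), in row $(i,\varepsilon)$ of the left side, the product $S_{ik}B_{kj}$ multiplies
$$g(\varepsilon,[ik])\,g([ik],[kj])\,y_j^{[kj]}.\tag{9}$$
On the right side it multiplies $b^2g(\varepsilon,[ij])y_j^{[ij]}$ if $j\ne i$, and $b^2y_i^\varepsilon$ if $j=i$. There are three cases.

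* If $j\ne i$ and $[ij]=[kj]$, the required inequality follows from $1\le g\le b$.
* If $j\ne i$ and $[ij]\ne[kj]$, then $j$ lies between $i$ and $k$, so $[ik]=[ij]$. Now (9) equals $b\,g(\varepsilon,[ij])y_j^{-[ij]}$, and $y_j^{-[ij]}\le by_j^{[ij]}$.
* If $j=i$, then (9) equals $b^2y_i^\varepsilon$ when $\varepsilon=-[ik]$. When $\varepsilon=[ik]$, it equals $ab\,y_i^{-\varepsilon}\le b^2y_i^\varepsilon$. □

## 3. Convergence Results

A tilde marks a quantity formed from $PA$. We first extend the convergence statement of [1], for $M$-matrices, to every admissible $S$.

**Theorem 6.** *If $S$ is admissible, then $\widetilde{\mathscr L}$ is defined and $\|\widetilde{\mathscr L}\|_r<1$.*

*Proof.* Put $Y=SA$. Since $|A|r=2r-e\le(2\kappa-1)e$, we have
$$|Y|r<e.\tag{10}$$
Split $Y=Y_D-Y_L-Y_U$, so that $\tilde D=D+Y_D$, $\tilde L=L+Y_L$, and $\tilde U=U+Y_U$. From $Ar=e$ and (10),
$$(|\tilde L|+|\tilde U|)r<(D-|Y_D|)r\le r.\tag{11}$$
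Thus $D-|Y_D|$ is an $M$-matrix. The Neumann series shows that $\tilde D$ is invertible and $|\tilde D^{-1}|\le(D-|Y_D|)^{-1}$. Consequently $(|\tilde\ell|+|\tilde u|)r<r$, and
$$|\tilde F|r\le(I-\omega|\tilde\ell|)^{-1}(qI+\omega|\tilde u|)r<r .$$
The same argument gives $|\tilde G|r<r$. □

**Theorem 7.** *Let $S$ be admissible, and let $v\ge0$ satisfy $\mathscr Lv=\rho v$ and $\|v\|_r=1$. Then, for every $k\ge1$,*
$$\|\widetilde{\mathscr L}^kv-\rho^kv\|_r\le\frac6\tau .$$
*In particular, $\|\widetilde{\mathscr L}^k\|_r\ge\rho^k-6/\tau$.*

*Proof.* We have $M^{-1}=\nu(I-\omega u)^{-1}(I-\omega\ell)^{-1}D^{-1}\ge\nu I$. Hence $\mathscr Lr\le r-\nu e$, which gives $\tau\le\kappa$. The assertion is therefore trivial for $\kappa<2$. Assume $\kappa\ge2$, so that
$$\|P^{-1}S\|_\infty\le\frac{\|S\|_\infty}{1-\|S\|_\infty}\le\frac1{2\kappa-2}\le\frac1\kappa.\tag{12}$$

Write $\nu M=A+W$, where $W=qB+\omega^2Lu$, and likewise $\nu\tilde M=PA+\tilde W$. The matrix $\Delta=(I-\widetilde{\mathscr L})^{-1}-(I-\mathscr L)^{-1}$ satisfies
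$$\nu\Delta=A^{-1}(\tilde W-W)-A^{-1}P^{-1}S\tilde W.\tag{13}$$

For the first term, use
$$\tilde W-W=q(Y_L+Y_U)+\omega^2\bigl(Y_L\tilde u+LD^{-1}(Y_U-Y_D\tilde u)\bigr).$$
By (10) and $|\tilde u|r\le r$, this gives $|\tilde W-W|r\le(q+\omega^2)e+\omega^2LD^{-1}e$. Moreover,
$$A^{-1}LD^{-1}e\le A^{-1}(D-A)D^{-1}e\le r .$$
So the first term of (13) has $r$-norm at most $q+2\omega^2$.

By (11), $|\tilde W|r\le(q+\omega^2)\kappa e$. By (12), the second term therefore has $r$-norm at most $q+\omega^2$. Since $2q+3\omega^2\le3$, we obtain $\|\Delta\|_r\le3/\nu$.

Multiplying $v=(1-\rho)\bigl((I-\widetilde{\mathscr L})^{-1}-\Delta\bigr)v$ by $I-\widetilde{\mathscr L}$ gives
$$\widetilde{\mathscr L}v-\rho v=(1-\rho)(I-\widetilde{\mathscr L})\Delta v .$$
Hence
$$\widetilde{\mathscr L}^kv-\rho^kv=(1-\rho)\sum_{j=0}^{k-1}\rho^{k-1-j}(\widetilde{\mathscr L}^j-\widetilde{\mathscr L}^{j+1})\Delta v .$$
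After like powers of $\widetilde{\mathscr L}$ are collected in the sum, the absolute values of their coefficients add up to 2. Theorem 6 now gives the bound $2(1-\rho)\cdot3/\nu=6/\tau$. □

## 4. Comparison Results of Spectral Radius

The next theorem reverses the usual comparison. Its interpolation step is the Hölder argument behind Kingman's log-convexity theorem [12].

**Theorem 8.** *Let $S$ be sign preserving, with $(\kappa-1)\|S\|_\infty\le\theta$ for some $\theta>0$. Put $\beta=1+1/\theta$. Then $PA$ is an $M$-matrix and*
$$\Lambda(\tilde\rho)\ge\Lambda(\rho)-\frac1{\ln\beta}.\tag{14}$$
*If $S$ is also admissible, one may take $\theta=1/2$ and $\beta=3$.*

*Proof.* From $S_{ii}A_{ii}\le0$ and $A_{ii}^{-1}\ge0$, we get $S_{ii}=0$. Put $V=(I-D)+(B-SD)\ge0$. Then
$$PA=I-V-SB,\qquad PAr=e+Se>0,$$
so $PA$ is an $M$-matrix. Also $Br=Dr-e\le(\kappa-1)e$, whence $(\beta-1)SBr\le e$. It follows that
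$$(V+\beta SB)r\le r.\tag{15}$$

Fix $\lambda_0\in(\tilde\rho,1)$, and write $a_0=a(\lambda_0)$ and $b_0=b(\lambda_0)$. Define $\lambda$ and $\gamma$ by
$$\Lambda(\lambda)=\Lambda(\lambda_0)+\frac1{\ln\beta},\qquad \gamma=\frac{\Lambda(\lambda_0)}{\Lambda(\lambda)} .$$
By (4) and Lemma 4,
$$b=b_0^\gamma,\qquad a\le a_0^\gamma,\qquad b^2=\beta^{1-\gamma}.\tag{16}$$

By Lemma 2, the vector $x=\mathcal K_{\lambda_0}(PA)^{-1}(e,e)$ is positive. It satisfies
$$\mathcal K_{\lambda_0}(V+SB)x<x.\tag{17}$$
Its defining equations are
$$\tilde Dx^-=e+a_0\tilde Lx^-+b_0\tilde Ux^+,\qquad \tilde Dx^+=e+b_0\tilde Lx^-+a_0\tilde Ux^+ .$$
Since $a_0\le b_0$ and $\tilde D^{-1}\ge0$, they imply $a_0x^\varepsilon\le b_0x^{-\varepsilon}$.

Define $y^\varepsilon=(x^\varepsilon)^\gamma r^{1-\gamma}$ entrywise. By (16), $ay^\varepsilon\le by^{-\varepsilon}$.

Now compare a scalar row of (17) with the corresponding row of (15), keeping the entries of $V$ and $SB$ as separate terms $c_j$. The two left sides have the forms
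$$\sum_j c_jg_jx_{(j)},\qquad \sum_j c_j\beta_jr_{(j)} .$$
Here $g_j\in\{1,a_0,b_0\}$, the factor $\beta_j$ is 1 for terms of $V$ and $\beta$ for terms of $SB$, and $(j)$ denotes the component that the term multiplies. Hölder's inequality gives
$$\sum_j c_jg_j^\gamma\beta_j^{1-\gamma}y_{(j)}\le\Bigl(\sum_j c_jg_jx_{(j)}\Bigr)^\gamma\Bigl(\sum_j c_j\beta_jr_{(j)}\Bigr)^{1-\gamma}.$$
Together with (15)–(17), this yields
$$\mathcal K_\lambda(V+b^2SB)y<y .$$

By Lemma 5, the nonnegative matrix $Q=\mathcal K_\lambda(V)+\mathcal K_\lambda(S)\mathcal K_\lambda(B)$ satisfies $Qy<y$. Thus $(I-Q)^{-1}\ge0$. Since $A+SD=I-V$,
$$(I+\mathcal K_\lambda(S))\,\mathcal K_\lambda(A)=I-Q .$$
Therefore $\mathcal K_\lambda(A)^{-1}=(I-Q)^{-1}(I+\mathcal K_\lambda(S))\ge0$. Lemma 2 gives $\rho<\lambda$, and letting $\lambda_0\downarrow\tilde\rho$ proves (14). □

Since $1/\ln\beta\le\theta+1/2$, a sign preserving $S$ can halve $\Lambda(\rho)$ only if $(\kappa-1)\|S\|_\infty\ge(\Lambda(\rho)-1)/2$. For a slow iteration, the threshold (2) must therefore be exceeded by a factor of about $\Lambda(\rho)$ or more.

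**Corollary 9.** *Under the hypotheses of Theorem 8,*
$$\frac1{|\ln\rho|}-\frac1{|\ln\tilde\rho|}\le\frac{1+q^2}{\nu\ln\beta}.\tag{18}$$
*In particular, (3) holds when $S$ is admissible and sign preserving.*

*Proof.* We may assume $\tilde\rho<\rho$, and also $q>0$, since for $q=0$ the inequality is (14). Write $q=\exp(-s_0)$ and $\lambda=\exp(-2s)$, where $0<s<s_0$. Then
$$\varphi(s):=\ln b(\lambda)=\ln\frac{\sinh s_0}{\sinh(s_0-s)},\qquad \varphi'(0)=\coth s_0=\frac{1+q^2}{\nu}.$$
The function $\chi(s)=\varphi'(s)^{-1/2}=\sqrt{\tanh(s_0-s)}$ is concave. Bounding it below by its chord on $[0,s]$ gives
$$\varphi(s)=\int_0^s\chi(z)^{-2}\,dz\le\frac{s}{\chi(0)\chi(s)} .$$
Thus $\varphi(s)^2\le s^2\varphi'(0)\varphi'(s)$, so $\varphi'(0)/\varphi(s)-1/s$ is nonincreasing. Equivalently,
$$\Omega(\lambda)=\frac{1+q^2}{\nu}\Lambda(\lambda)-\frac1{|\ln\lambda|}\tag{19}$$
is nondecreasing on $[q^2,1)$. Combine $\Omega(\tilde\rho)\le\Omega(\rho)$ with (14). □

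The method of [1] estimates $\tilde\rho$ through the comparison matrix $\langle PA\rangle$. For nonnegative preconditioners of their pattern, that estimate obeys the same limit even when signs are not preserved.

**Corollary 10.** *Let $S\ge0$ be admissible, with at most one nonzero block $S_{i,k(i)}$ in each block row, where $k(i)\ne i$. Then (14) and (18) hold with $\beta=3$ and with $\rho(\mathscr L_\omega(\langle PA\rangle))$ in place of $\tilde\rho$.*

*Proof.* Put $C=I-D\ge0$. Starting from $S$, the iterates of the entrywise map $X\mapsto\min\{S,B+XC\}$ decrease to a fixed point $S'$ with $0\le S'\le S$. It satisfies
$$B-S'D=\max\{0,B+S'C-S\}\le|B-SD| .$$
Hence $S'$ is admissible and sign preserving.

We claim that $\langle PA\rangle\le(I+S')A$. In the blocks $(i,k(i))$, this is the inequality just proved. In all other blocks, $PA=A-SB\le A-S'B$. These blocks of $PA$ coincide with those of $\langle PA\rangle$, because (10) makes the diagonal entries of $PA$ positive. This proves the claim.

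Also $\langle PA\rangle r\ge e-|SA|r>0$, so $\langle PA\rangle$ is an $M$-matrix. Lemmas 1 and 2 give
$$\rho(\mathscr L_\omega((I+S')A))\le\rho(\mathscr L_\omega(\langle PA\rangle)).$$
Apply Theorem 8 and Corollary 9 to $S'$. □

We now drop all sign conditions. The next proof uses an elementary bound for the powers of a contraction in terms of its spectrum. Finer bounds of this kind are given in [13].

**Theorem 11.** *If $S$ is admissible and $\tau\ge49$, then*
$$\frac\tau{\tilde\tau}\le\min\Bigl\{\tau,\ 15\Bigl(1+\frac n{\ln\tau}\Bigr)\Bigr\}.$$

*Proof.* The first bound follows from $\tilde\rho\ge q^2$. For the second, put
$$j=\Bigl\lceil\frac2{1-\tilde\rho}\Bigr\rceil\le\frac3{1-\tilde\rho},\qquad T=\widetilde{\mathscr L}^j .$$
Then $\|T\|_r\le1$, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $T$ have modulus less than $1/4$. Telescoping and the Cayley–Hamilton theorem give
$$(zI-T)^{-1}=\sum_{i=1}^n\frac{\prod_{l<i}(T-\lambda_lI)}{\prod_{l\le i}(z-\lambda_l)} .$$
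On $|z|=1/2$, this has $r$-norm at most $4\sum_{i=1}^n5^{i-1}\le5^n$. By Cauchy's formula, $\|T^k\|_r\le5^n2^{-k-1}$.

Take $k=\lfloor\log_2(5^n\tau)\rfloor$, so that $\|T^k\|_r\le1/\tau$. Theorem 7 gives $\rho^{jk}\le7/\tau\le\tau^{-1/2}$. Since $1-\rho\le1/49$, we have $|\ln\rho|\le\frac{49}{48}(1-\rho)$. Therefore
$$\frac12\ln\tau\le jk|\ln\rho|\le\frac{49}{16}\,k\,\frac{\tilde\tau}{\tau}.$$
The result follows from $k\le n\log_25+\log_2\tau$. □

## 5. Extremal and Numerical Examples

Both constructions have three blocks and use $P_1$ with $k(1)=2$ and $\alpha_2=\alpha_3=0$.

**Example 12.** Fix $\theta>0$ and put $\beta=1+1/\theta$. Choose integers $1\le E<N$ and numbers $0<\eta<\theta$ and $\kappa\ge1+\theta$. Index the unknowns by the vertices of the directed cycle
$$x_1\to y_1\to x_2\to\cdots\to x_N\to y_N\to x_1 .$$
The blocks are $\{x_1,\dots,x_N\}$, $\{y_1,\dots,y_E\}$, and $\{y_{E+1},\dots,y_N\}$.

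Set $r_v=1+\eta$ for $v=x_1,\dots,x_E$, and $r_v=\kappa$ at all other vertices. Put $B_{vv'}=(r_v-1)/r_{v'}$ on each edge $v\to v'$, and zero elsewhere. Then $A=I-B$ satisfies $Ar=e$. So $A$ is an $M$-matrix with $\|A^{-1}\|_\infty=\kappa$.

Take $\alpha_1=1$. The only nonzero block of $S$ is $S_{12}=B_{12}$. Thus $S$ is sign preserving and $\kappa\|S\|_\infty=\eta<\theta$. For $\theta=1/2$, it is admissible.

The product of the edge weights is
$$\Pi=\Bigl(\frac\eta{1+\eta}\Bigr)^E\Bigl(1-\frac1\kappa\Bigr)^{2N-E}.$$
As $\eta$ and $\kappa$ vary, $\Pi$ takes every value in $(0,\beta^{-E})$.

The matrix $H(A)$ is a weighted cycle of length $N$ with product $\Pi$. The graph of
$$H(PA)=(I-B_{12}B_{21})^{-1}B_{13}B_{31}$$
has a single cycle, through $x_1,x_{E+2},\dots,x_N$. This cycle has length $N-E$ and the same product. Lemma 3 gives
$$\Lambda(\rho)=\frac N{|\ln\Pi|},\qquad \Lambda(\tilde\rho)=\frac{N-E}{|\ln\Pi|}.\tag{20}$$

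**Example 13.** Fix $n\ge3$ and $\tau\ge49$. Put $\rho=1-\nu/\tau$ and $\delta=1-\mu(\rho)^2$. By (6), $1/\tau\le\delta\le2/\tau$. Let
$$N=\bigl\lfloor\min\{(n-1)/2,\ \tau\ln\tau\}\bigr\rfloor,\qquad \alpha=\tau^3,\qquad \eta=\tau^{-9},\qquad c=\alpha\eta^2=\tau^{-15}.$$
Then $\frac14\min\{n,\tau\ln\tau\}\le N\le\tau^2$.

Let $J$ be the $N\times N$ matrix with ones on the first subdiagonal and zeros elsewhere. Let $e_1$ be the first unit vector and $w=(N,N-1,\dots,1)^T$. Then $w^T(I-J)=e^T$.

The number $\xi=\rho(J+ce_1e^T)$ satisfies $\xi^N=c(1+\xi+\dots+\xi^{N-1})$. Since $Nc<1$, we have $\xi<1$ and $\tau^{-15}\le\xi^N\le\tau^{-13}$. Consequently,
$$\frac2\tau\le1-\exp(-13/\tau)\le1-\xi\le\frac{15\ln\tau}N.\tag{21}$$
Hence $p=\delta/(1-\xi)$ lies in $[1/\tau,1]$. Define
$$Z=(1-p)I+p(J+ce_1e^T),\qquad A=\begin{pmatrix}I&-\eta e_1&-(Z-\eta^2e_1w^T)\\-\eta w^T&1&0\\-I&0&I\end{pmatrix}.$$
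Append isolated unknowns to the third block to reach order $n$. This does not affect the calculations below.

Since $p\alpha\ge N$, the matrix $A$ is a $Z$-matrix. Let $z_d=3d/p\le3\alpha$ for $1\le d\le N$. The three block components of $A(z,2,z+e)$ are at least
$$2e-\bigl(2\eta+cN(3\alpha+1)\bigr)e_1,\qquad 2-3\eta N^2\alpha,\qquad e .$$
All their entries are at least 1. Thus $A$ is an $M$-matrix with $\kappa\le3\alpha+1$. Moreover, $H(A)=Z$ and $\rho(Z)=1-\delta$. By Lemma 3, $A$ has the prescribed relaxation time $\tau$.

Take $\alpha_1=\alpha$. Then $\|S\|_\infty=\alpha^{-2}<1/(6\alpha+1)$, so $S$ is admissible. With $R=ce_1w^T$, the first block row of $PA$ is
$$\bigl(I-R,\quad(\alpha-1)\eta e_1,\quad-(Z-\eta^2e_1w^T)\bigr).\tag{22}$$
Since $I-Z=p(I-R)(I-J)$, we obtain
$$H(PA)=(I-R)^{-1}(Z-R)=(1-p)I+pJ .$$
Its only eigenvalue is $1-p$. Lemma 3 and (6) give $\tilde\tau\le2/p$. Using $\tau\ge1/\delta$ and (21), we conclude that
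$$\frac\tau{\tilde\tau}\ge\frac1{2(1-\xi)}\ge\frac1{120}\min\Bigl\{\tau,\frac n{\ln\tau}\Bigr\}.\tag{23}$$

This example shows that sign preservation cannot be omitted from Theorem 8. It also shows that sign preservation does not follow from (2). The middle block in (22) has a positive entry, although Theorem 10 of [1] asserts that $P_2\langle A\rangle$ is always an $M$-matrix under (2).

Together, the bounds and examples give the following result.

**Theorem 14.** *Fix $0<\omega\le1$. Let $A$ range over partitioned $M$-matrices with unit diagonal.*

(a) *Fix $\rho\in(q^2,1)$ and $\theta>0$, and put $\beta=1+1/\theta$. Over all $A$, of any order, with SSOR spectral radius $\rho$, and all sign preserving $S$ with $(\kappa-1)\|S\|_\infty\le\theta$,*
$$\inf\tilde\rho=\Lambda^{-1}\Bigl(\max\Bigl\{0,\ \Lambda(\rho)-\frac1{\ln\beta}\Bigr\}\Bigr).$$
*Over admissible sign preserving $S$, the same formula holds with $\beta=3$. The constants in (3) and (18) cannot be decreased.*

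(b) *Fix $n\ge3$ and $\tau\ge49$. Over all $A$ of order $n$ with relaxation time $\tau$, and all admissible $S$,*
$$\frac1{121}\min\Bigl\{\tau,1+\frac n{\ln\tau}\Bigr\}\le\sup\frac\tau{\tilde\tau}\le15\min\Bigl\{\tau,1+\frac n{\ln\tau}\Bigr\}.$$

*Both statements remain true if only three-block partitions and preconditioners of the form $P_1$ are allowed.*

*Proof.* (a) Theorem 8 gives the lower bound for $\tilde\rho$. In Example 12, choose $E/N$ smaller than, but arbitrarily close to, $\min\{1,1/(\Lambda(\rho)\ln\beta)\}$. Then $\exp(-N/\Lambda(\rho))<\beta^{-E}$, so we may arrange that $\Pi=\exp(-N/\Lambda(\rho))$. By (20), the example has the prescribed $\rho$, and
$$\Lambda(\tilde\rho)=(1-E/N)\Lambda(\rho).$$
This proves the formula for the infimum.

The function $\Omega$ in (19) has a finite limit at 1, because $\varphi$ is analytic with a simple zero at 0. For $q=0$, it vanishes identically. Letting $\rho\to1$ in these examples therefore shows that (3) and (18) are sharp.

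(b) The upper bound is Theorem 11. The lower bound follows from (23) and the choice $S=0$, since $1+x\le121\max\{1,x/120\}$. □

Finally, we compare (18) with the numerical data in [1]. For $\omega=0.8$ and order 500, Table 1 there reports
$$\rho(\mathscr L_\omega(\langle A\rangle))=0.9847,\qquad \rho(\mathscr L_\omega(P_2\langle A\rangle))=0.9751 .$$
The left side of (18) is then about $25.2$, while the right side with $\beta=3$ is less than $0.99$. The other nine rows of that table also exceed the bound. Those experiments use a modified preconditioner and report no check of (2). By Corollary 9, for an $H$-matrix with unit diagonal, gains of this size cannot occur when (2) holds and $P_2\langle A\rangle$ is an $M$-matrix.

## References

[1] Z.-N. Pu and X.-Z. Wang, "Block preconditioned SSOR methods for *H*-matrices linear systems," *Journal of Applied Mathematics*, vol. 2013, Article ID 213659, 2013.

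[2] J. P. Milaszewicz, "Improving Jacobi and Gauss-Seidel iterations," *Linear Algebra and Its Applications*, vol. 93, pp. 161–170, 1987.

[3] A. D. Gunawardena, S. K. Jain, and L. Snyder, "Modified iterative methods for consistent linear systems," *Linear Algebra and Its Applications*, vol. 154–156, pp. 123–143, 1991.

[4] M. Alanelli and A. Hadjidimos, "Block Gauss elimination followed by a classical iterative method for the solution of linear systems," *Journal of Computational and Applied Mathematics*, vol. 163, pp. 381–400, 2004.

[5] L. Wang and Y. Song, "Preconditioned AOR iterative methods for *M*-matrices," *Journal of Computational and Applied Mathematics*, vol. 226, pp. 114–124, 2009.

[6] Y. Song, "On preconditioned AOR method for solving linear systems," arXiv:2002.00690, 2020.

[7] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

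[8] G. Alefeld and R. S. Varga, "Zur Konvergenz des symmetrischen Relaxationsverfahrens," *Numerische Mathematik*, vol. 25, pp. 291–295, 1976.

[9] A. Neumaier and R. S. Varga, "Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to *H*-matrices," *Linear Algebra and Its Applications*, vol. 58, pp. 261–272, 1984.

[10] E. D'Sylva and G. A. Miles, "The S.S.O.R. iteration scheme for equations with $\sigma_1$ ordering," *The Computer Journal*, vol. 6, pp. 366–367, 1964.

[11] R. S. Varga, W. Niethammer, and D.-Y. Cai, "*p*-cyclic matrices and the symmetric successive overrelaxation method," *Linear Algebra and Its Applications*, vol. 58, pp. 425–439, 1984.

[12] J. F. C. Kingman, "A convexity property of positive matrices," *Quarterly Journal of Mathematics*, vol. 12, pp. 283–284, 1961.

[13] O. Szehr, D. Reeb, and M. M. Wolf, "Spectral convergence bounds for classical and quantum Markov processes," arXiv:1301.4827, 2013.
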